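# Sharp Risk Bounds for Image Denoising by Local Clustering with Arbitrary Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Local clustering is designed for images whose edges are too intricate to trace, yet its existing theory concerns single points away from junctions. We consider an $n\times n$ image, observed in Gaussian noise of fixed variance, in which each pixel takes its intensity from one of $K$ unknown surfaces in a Hölder ball of smoothness $\alpha$. The assignment of pixels to surfaces is arbitrary, and the surfaces may cross. We compare estimators with the minimax risk of an oracle that knows the surfaces. For fixed $K\ge2$ and known variance, the smallest worst-case excess mean squared error has exact order $n^{-2\alpha/(\alpha+1)}$ if $\alpha>1$, $\sqrt{\log n}/n$ if $\alpha=1$, and $n^{-\alpha}$ if $\alpha<1$. A soft clustering procedure that is given $K$ and the Hölder ball attains this bound on every block of a fine partition. On edge-free blocks it also attains the optimal uniform rate almost surely, and one such block suffices to estimate the variance. For $\alpha=1$ and known variance, a second procedure attains the global bound by solving one linear system.

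*Key Words:* Clustering, edge structures, image denoising, jump regression analysis, minimax risk, optimal matching, unbiased risk estimation.

## 1 Introduction

Vessels, tissue folds and fingerprint ridges are often only a few pixels wide. Near such objects, a small neighborhood meets several regions, and no simple curve separates them. This paper asks how accurately noise can be removed when nothing is assumed about the shapes of the regions.

One type of denoising theory relies on regular edges (e.g., Korostelev and Tsybakov 1993, Polzehl and Spokoiny 2003). A second type groups pixels by intensity and relies on large jumps. Hillebrand and Müller (2007) preserve corners when the jump exceeds the range of the noise. Arias-Castro et al. (2012) show that Yaroslavsky's filter matches an oracle that knows the regions when the Gaussian noise level is $O(1/\sqrt{\log n})$. They also treat thin features and periodic patterns. Vinas and Amini (2023) allow general labels for parallel surfaces and study identifiability and consistency.

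Our starting point is the local clustering method of Mukherjee and Qiu (2015), who consider piecewise continuously differentiable images in Gaussian noise of fixed variance. Their Theorem 2 states an almost sure error of $O(h_n^{1/2})$, where $h_n$ is the bandwidth, at a fixed point away from the border and from singular points. Singular points are junctions and points where the jump vanishes. Near edges, their analysis needs jumps larger than about $7\sigma^2$. No bound that is uniform over images, and no lower bound, is given.

In fact, a uniform error bound at edge pixels cannot tend to zero. If two images differ only in the region of one pixel, their data differ in a single normal mean. The question at edges is therefore how closely the unavoidable error can be approached. We answer it, assuming that the pieces of the image extend to $K$ Hölder surfaces. We allow any edge structure, both kinds of singular points, and arbitrarily small jumps. As an example, take two Lipschitz surfaces at least $\Delta\ge3\sigma$ apart, with $\sigma$ known and the pixels divided between them in any way. The minimax mean squared error turns out to be an explicit constant $r_\Delta$ plus a term of exact order $\sqrt{\log n}/n$.

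The problem is a compound decision problem in the sense of Robbins (1951). Nearly parametric regret is known against a rule that does not vary with location (Jiang and Zhang 2009; see Chen and Wu 2026 for sharp empirical Bayes rates). Rules that vary with a covariate are studied by Ignatiadis and Wager (2019) and Ghosh et al. (2025). With covariates, the latter obtain fast rates for Gaussian working priors and uniform convergence bounds for general priors. Our three exponents are those found by Rakhlin et al. (2017) for misspecified regression, whose upper bound at the critical smoothness corresponds to $(\log n)/n$. To our knowledge, the exact order for the present model was not previously known.

Section 2 describes the model and the procedures. Section 3 states their properties, and Section 4 discusses limitations. Proofs are in the appendix.

## 2 Proposed Methodology

### 2.1 The underlying regression model

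Let $\Omega=[0,1]^2$ and $G=\{(i/n,j/n):1\le i,j\le n\}$. We observe
$$\xi_x=f(x)+\varepsilon_x,\qquad f(x)=g_{z(x)}(x),\qquad x\in G. \tag{1}$$
The errors are i.i.d. $N(0,\sigma^2)$, with $\sigma$ in a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$. The label map $z:G\to\{1,\ldots,K\}$ is arbitrary and may change with $n$.

The surfaces $g_1,\ldots,g_K$ belong to $\mathcal H=\mathcal H(\alpha,L)$, where $\alpha>0$. With $p=\lceil\alpha\rceil-1$, this is the set of functions on $\Omega$ whose derivatives of orders $0,\ldots,p$ are bounded by $L$, and whose derivatives of order $p$ are Hölder with exponent $\alpha-p$ and constant $L$. A set of pixels is *edge-free* if $z$ is constant on it. Write $g=(g_1,\ldots,g_K)$ and
$$\mathrm{MSE}(\widehat f)=\frac1{n^2}\sum_{x\in G}E\{\widehat f(x)-f(x)\}^2,\qquad
\rho_n=\begin{cases}n^{-2\alpha/(\alpha+1)},&\alpha>1,\\ \sqrt{\log n}/n,&\alpha=1,\\ n^{-\alpha},&\alpha<1.\end{cases}$$

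Throughout, $n$ is sufficiently large. Unless stated otherwise, positive constants $c,C$ depend only on $K,\alpha,L,\sigma_\pm$.

### 2.2 1-D clustering by a minimax rule

Suppose a pixel is known to have one of the intensities in $a=(a_1,\ldots,a_K)$. For a rule $\delta:\mathbb R\to\mathbb R$, put
$$R(\delta,\theta)=E\{\delta(\theta+\varepsilon)-\theta\}^2,\qquad r(a)=\inf_\delta\max_kR(\delta,a_k).$$
By the minimax theorem for finite parameter sets (Wald 1950), there is a least favorable prior $\pi$. The unique minimax rule is its posterior mean,
$$\delta_{a,\sigma}(y)=\frac{\sum_k\pi_ka_k\,\phi\{(y-a_k)/\sigma\}}{\sum_k\pi_k\,\phi\{(y-a_k)/\sigma\}}, \tag{2}$$
where $\phi$ is the standard normal density. A prior $\pi$ is least favorable exactly when its posterior mean $\delta$ satisfies
$$R(\delta,a_k)\le\sum_j\pi_jR(\delta,a_j)\quad\text{for all }k. \tag{3}$$
Rule (2) assigns the pixel softly to clusters with centers $a_k$. For two centers at distance $\Delta$, the prior is uniform and $r(a)$ equals
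$$r_\Delta=\frac{\Delta^2}{4}\,E\left[\left\{1-\tanh\frac{\Delta(\Delta+2\varepsilon)}{4\sigma^2}\right\}^2\right].$$

If $g$ and $\sigma$ were known, then
$$\inf_{\widehat f}\sup_z\mathrm{MSE}(\widehat f)=\bar r(g):=\frac1{n^2}\sum_{x\in G}r(g(x)). \tag{4}$$
Indeed, using (2) at every pixel gives the upper bound, and independent least favorable labels give the lower bound. Thus $\bar r(g)$ is the unavoidable error for arbitrary edges.

### 2.3 Proposed image denoising procedure

Divide $G$ into rectangular *blocks* whose sides have between $b_n$ and $2b_n$ pixels, where $b_n=\lceil n^{\alpha/(\alpha+1)}\sqrt{\log n}\rceil$. Fix a block $B$ with $m$ pixels. Note that
$$\rho_n\ge n^{-2\alpha/(\alpha+1)},\qquad m\rho_n\ge\log n. \tag{5}$$

A *dyadic partition* $\mathcal P$ of $B$ is obtained by repeatedly choosing a rectangle and halving its longer side, with fixed conventions for rounding and ties. A *candidate* $\delta$ consists of such a partition, a nonempty label set $I_Q\subset\{1,\ldots,K\}$ for each $Q\in\mathcal P$, surfaces $u_1,\ldots,u_K\in\mathcal H$, and a number $s\in[\sigma_-,\sigma_+]$. At $x\in Q$ it uses the rule
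$$\delta_x=\delta_{(u_k(x))_{k\in I_Q},\,s}.$$
Let $\mathcal D$ be the set of candidates, and write $\ell(\delta)=|\mathcal P|$. Each $u\in\mathcal H$ is identified with a candidate that has $\ell=1$ and $\delta_x\equiv u(x)$.

Given $\widehat\sigma^2$ and constants $A_1,A_2$ from Section 2.5, define
$$S(\delta)=\sum_{x\in B}\left[\{\delta_x(\xi_x)-\xi_x\}^2+2\widehat\sigma^2\delta_x'(\xi_x)\right]+A_1\ell(\delta),\qquad
V(\delta,\widetilde\delta)=\sum_{x\in B}\{\delta_x(\xi_x)-\widetilde\delta_x(\xi_x)\}^2 .$$
Up to an additive constant, $S$ is a penalized form of Stein's (1981) risk estimate.

**Step 1.** Split $B$ into rectangles with sides between $q_n$ and $2q_n$ pixels, where $q_n=\lceil n^{\alpha/(\alpha+1)}(\log n)^{1/(2\alpha+2)}\rceil$. On each, fit a polynomial of degree $p$ by least squares. Call the result $\widetilde f$.

**Step 2.** Call $u\in\mathcal H$ *acceptable* if
$$S(u)+\tfrac12V(u,\delta)\le S(\delta)+A_2m\rho_n\quad\text{for all }\delta\in\mathcal D. \tag{6}$$
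If acceptable surfaces exist, let $\widehat f$ on $B$ be one that minimizes $\max_B|u-\widetilde f|$.

**Step 3.** Otherwise, let $\widehat\mu$ minimize
$$\int S\,d\mu-\frac14\iint V\,d\mu\,d\mu \tag{7}$$
over probability measures on $\mathcal D$, and set $\widehat f(x)=\int\delta_x(\xi_x)\,d\widehat\mu(\delta)$.

The minima exist by compactness and by Lemmas 1 and 2 below. Ties are broken measurably. Checking first whether clustering is needed follows Mukherjee and Qiu (2015), although test (6) differs from theirs. Step 3 is Q-aggregation (Dai et al. 2012), which was used with Stein's estimate by Bellec (2018) and by Bellec and Zhang (2021), among others.

### 2.4 A modification for Lipschitz surfaces

For $\alpha=1$ and known $\sigma$, there is a much simpler procedure. Let $w(y)=e^{-y^2/(8\sigma^2)}$, and let $\mathbb V$ be the Hilbert space of functions on $\mathbb R$ with
$$\|\psi\|_{\mathbb V}^2=\int\left[(w\psi)^2+2\{(w\psi)'\}^2+\{(w\psi)''\}^2\right]<\infty.$$
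Its reproducing kernel is $(1+|y-y'|)e^{-|y-y'|}/\{4w(y)w(y')\}$. For $\delta\in\mathbb V^G$, put
$$J(\delta)=\sum_{x\sim x'}\|\delta_x-\delta_{x'}\|_{\mathbb V}^2+n^{-2}\sum_x\|\delta_x\|_{\mathbb V}^2,$$
where the first sum is over pairs of adjacent pixels. Let $\widehat\delta$ minimize
$$\sum_{x\in G}\left[\{\delta_x(\xi_x)-\xi_x\}^2+2\sigma^2\delta_x'(\xi_x)\right]+n\sqrt{\log n}\;J(\delta), \tag{8}$$
and set $\widehat f_{\rm mod}(x)=\widehat\delta_x(\xi_x)$.

Criterion (8) is a strictly convex quadratic whose data term involves $2n^2$ bounded linear functionals. Its minimizer is therefore obtained from one linear system of order $2n^2$. This is a spatial version of penalized score estimation (Cox 1985, Sriperumbudur et al. 2017).

### 2.5 Selection of procedure parameters

We take $A_1$, and then $A_2$, to be sufficiently large constants depending only on $K,\alpha,L,\sigma_\pm$. The modified procedure has no parameter to select.

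If $\sigma$ is known, set $\widehat\sigma=\sigma$. Otherwise, fix in each block at least $m/3$ disjoint pairs of adjacent pixels, and let $\widehat\sigma_B^2$ be the average of $(\xi_x-\xi_{x'})^2/2$ over them. Then set
$$\widehat\sigma^2=\min_B\widehat\sigma_B^2,\quad\text{truncated to }[\sigma_-^2,\sigma_+^2]. \tag{9}$$

## 3 Some Statistical Properties

For a dyadic partition $\mathcal P$ of $B$, let $\delta^{\mathcal P}$ be the *ideal candidate*, which has $u=g$, $s=\sigma$ and $I_Q=z(Q)$. For $x\in Q$, put $r_{\mathcal P}(x)=r((g_k(x))_{k\in z(Q)})$. This is at most $r(g(x))$, and it is zero if $Q$ is edge-free. Write $\mathcal L_B(\widehat f)=\sum_{x\in B}\{\widehat f(x)-f(x)\}^2$, and define $\mathcal L_B(\delta)$ in the same way from $\delta_x(\xi_x)$.

**Theorem 1.** *Assume model (1). Assume also that either $\sigma$ is known, or at least one block is edge-free and (9) is used. Then the procedure of Section 2.3 has the following properties, uniformly in $g$ and $z$.*

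*(i) For every block $B$ and every dyadic partition $\mathcal P$ of $B$,*
$$E\,\mathcal L_B(\widehat f)\le\sum_{x\in B}r_{\mathcal P}(x)+C\left(|B|\rho_n+|\mathcal P|\right).$$
*In particular, $\mathrm{MSE}(\widehat f)\le\bar r(g)+C\rho_n$.*

*(ii) With probability at least $1-Cn^{-3}$, every block satisfies*
$$\mathcal L_B(\widehat f)\le\mathcal L_B(\delta^{\{B\}})+C|B|\rho_n,$$
*and every edge-free block satisfies*
$$\max_{x\in B}|\widehat f(x)-f(x)|\le C\left(\frac{\log n}{n^2}\right)^{\alpha/(2\alpha+2)}. \tag{10}$$

By the Borel–Cantelli lemma, (ii) holds almost surely for all large $n$. For a fixed image of the form (1), the pixel nearest to a given point off the edge curves eventually lies in an edge-free block. When $\alpha=1$, the error there is $O(n^{-1/2}\log^{1/4}n)$ almost surely. This is of smaller order than the bound $h_n^{1/2}$ of Mukherjee and Qiu whenever $nh_n/\sqrt{\log n}\to\infty$. Rate (10) is the optimal uniform rate even without edges (Stone 1982). The main new content of Theorem 1 concerns the remaining blocks, and the next theorem shows that the remainder $\rho_n$ cannot be reduced.

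**Theorem 2.** *Assume model (1) with $K\ge2$ and $\sigma$ known. Fix $0<\Delta<2L$ with $\Delta\le2\sigma$ or $\Delta\ge3\sigma$. Over images with $g_1-g_2\equiv\Delta$ and $g_k=g_1$ for $k>2$,*
$$\inf_{\widehat f}\sup_{g,z}\mathrm{MSE}(\widehat f)\ge r_\Delta+c\rho_n,$$
*where the infimum is over all estimators and $c>0$ may also depend on $\Delta$ and $\sigma$.*

**Corollary 1.** *Assume model (1) with $\sigma$ known.*

*(a) For every $K\ge2$, $\ \inf_{\widehat f}\sup_{g,z}\{\mathrm{MSE}(\widehat f)-\bar r(g)\}\asymp\rho_n$.*

*(b) Let $K=2$ and $3\sigma\le\Delta<2L$. Over images with $|g_1-g_2|\ge\Delta$ on $\Omega$,*
$$\inf_{\widehat f}\sup_{g,z}\mathrm{MSE}(\widehat f)-r_\Delta\asymp\rho_n.$$

*(c) Suppose $z$ is defined on $\Omega$ and is locally constant off finitely many fixed curves of finite length. Then the procedure of Section 2.3 has $\mathrm{MSE}(\widehat f)=O(\rho_n+n^{-1})$.*

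By (c), protection against arbitrary edges costs little on regular images. The classical minimax rate $n^{-1}$ (cf. Arias-Castro et al. 2012) is retained for $\alpha>1$, and is retained up to $\sqrt{\log n}$ for $\alpha=1$.

**Theorem 3.** *Assume model (1) with $\alpha=1$ and $\sigma$ known. The procedure of Section 2.4, which uses neither $K$ nor $L$, satisfies*
$$\mathrm{MSE}(\widehat f_{\rm mod})\le\bar r(g)+C\sqrt{\log n}/n$$
*uniformly in $g$ and $z$.*

## 4 Concluding Remarks

We have determined the cost of not knowing the intensity surfaces when edges are arbitrary. For $\alpha>1$, it has the same order as the risk of estimating one smooth surface. For $\alpha\le1$ it is larger, because small oscillations of the surfaces can be aligned with the labels.

The results concern the procedures of Section 2, not the original estimator of Mukherjee and Qiu. They require Gaussian noise and pieces that extend to Hölder functions on $\Omega$. The constants may grow quickly with $K$ and $L/\sigma_-$. We have no efficient algorithm for the procedure of Section 2.3, and we report no numerical study. Adaptation to $\alpha$ and noise levels that vanish with $n$ are not treated.

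## Appendix: Proofs

### A.1 Properties of the clustering rules

Let $\|\cdot\|$ denote the norm of $L^2[-1,1]$. For fixed $M$, let $\mathcal E$ be the set of functions
$$\delta(y)=\frac{\sum_{k\le K}\omega_ka_ke^{\beta_ky}}{\sum_{k\le K}\omega_ke^{\beta_ky}},$$
where $\omega$ is a probability vector and $|a_k|,|\beta_k|\le M$. For suitable $M$, this set contains every rule of the form (2) used below.

**Lemma 1.** *If $D$ is the difference of two members of $\mathcal E$, then*
$$|D^{(j)}(y)|\le C\min\{1,\ e^{C|y|}\|D\|\},\qquad j=0,1,2.$$

*Proof.* Write $D=U/W$, where $W$ is the product of the two denominators. Then $e^{-2M|y|}\le W\le e^{2M|y|}$ and $|U^{(j)}|+|W^{(j)}|\le CW$. This gives the bound by a constant.

The numerator solves $\prod_{k,l}(d/dy-\beta_k-\widetilde\beta_l)U=0$, a monic equation of order $K^2$ whose coefficients range over a compact set. Let $v$ be its vector of initial values at $0$. Gronwall's inequality gives $|U^{(j)}(y)|\le Ce^{C|y|}|v|$ for $j\le2$.

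When $|v|=1$, the norm of the solution is a positive continuous function of $v$ and the coefficients. Compactness therefore gives $|v|\le C\|U\|\le C\|D\|$. The quotient rule finishes the proof. ∎

The next lemma needs some care, because centers can merge and the support of the least favorable prior can change.

**Lemma 2.** *For vectors $a,b$ of the same length, at most $K$, with entries in $[-L,L]$, and for $s,t\in[\sigma_-,\sigma_+]$,*
$$\|\delta_{a,s}-\delta_{b,t}\|\le C(|a-b|+|s-t|).$$

*Proof.* Since $\delta_{a,s}(y)=s\delta_{a/s,1}(y/s)$, Lemma 1 reduces the claim to $s=t=1$ with $a,b$ in a fixed cube. Take unit noise variance, and write $\delta_a=\delta_{a,1}$ and
$$R_a(\theta)=\int\{\delta_a(y)-\theta\}^2\phi(y-\theta)\,dy.$$
Each derivative of $R_a$ is bounded on bounded sets, uniformly in $a$.

Condition (3) is closed in $(a,\pi)$. By compactness and uniqueness of the minimax rule, $a\mapsto\delta_a$ is continuous. For an index set $I$, let $F_I$ consist of those $a$ that have a least favorable prior supported in $I$ and satisfy $R_a(a_k)=r(a)$ for all $k\in I$. These finitely many sets are closed and cover the cube.

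Suppose that $a,b\in F_I$, with priors $\pi,\omega$, and that $a$ has distinct entries. Put $d=\|\delta_a-\delta_b\|$ and $h=|a-b|$. All sums below run over $I$. Since the two rules are posterior means, and the mixture densities are bounded below on $[-1,1]$,
$$\sum\pi_kR_b(a_k)-r(a)\ge cd^2,\qquad \sum\omega_kR_a(b_k)-r(b)\ge0.$$
Also $r(a)=\sum\omega_kR_a(a_k)$ and $r(b)=\sum\pi_kR_b(b_k)$. Adding the inequalities gives
$$cd^2\le\sum\pi_k\{R_b(a_k)-R_b(b_k)\}+\sum\omega_k\{R_a(b_k)-R_a(a_k)\}.$$
By Lemma 1, $|R_a'-R_b'|\le Cd$ on bounded sets. Taylor expansion now yields
$$cd^2\le h\sum|\pi_k-\omega_k|\,|R_a'(a_k)|+Ch(d+h). \tag{11}$$

Let $\chi_k(\theta)=\prod_{j\in I\setminus\{k\}}(\theta-a_j)$. The function $R_a-r(a)$ vanishes at the distinct points $a_j$, $j\in I$. By the interpolation remainder formula, it is bounded in absolute value by $C\prod_{j\in I}|\theta-a_j|$ on bounded sets. Dividing by $|\theta-a_k|$ and letting $\theta\to a_k$ gives
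$$|R_a'(a_k)|\le C|\chi_k(a_k)|. \tag{12}$$

The mixture density $\varphi_a(y)=\sum\pi_j\phi(y-a_j)$ is proportional to $\phi(y)\exp(\int_0^y\delta_a)$, with a normalizing constant bounded above and below. The same is true of $\varphi_b$. Lemma 1 thus gives $|\varphi_a(y)-\varphi_b(y)|\le Cd\,e^{C|y|}\phi(y)$. The $j$th moment of a prior is the integral of the $j$th Hermite polynomial against its mixture density. Hence the first $K-1$ moments of the two priors differ by at most $Cd$, and
$$|\pi_k-\omega_k|\,|\chi_k(a_k)|=\Big|\sum_j(\pi_j-\omega_j)\chi_k(a_j)\Big|
\le\Big|\sum_j\pi_j\chi_k(a_j)-\sum_j\omega_j\chi_k(b_j)\Big|+Ch\le C(d+h).$$
With (11) and (12), this gives $d^2\le Ch(d+h)$, so $d\le Ch$.

Every $b$ sufficiently close to $a$ shares some $F_I$ with $a$, because these sets form a finite closed cover. The pointwise Lipschitz constant is therefore at most $C$ at every $a$ with distinct entries. A segment starting at such an $a$ contains only finitely many vectors with repeated entries, so the continuous map is $C$-Lipschitz along it. Continuity extends the bound to all pairs. ∎

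### A.2 Bounds for the noise

Let $\mathsf L$ be the graph Laplacian of an $m_1\times m_2$ rectangle with $m\ge2$ pixels and side ratio at most 2. Its eigenvalues are $4\sin^2(\pi j/2m_1)+4\sin^2(\pi k/2m_2)$ for $0\le j<m_1$ and $0\le k<m_2$. These are at least $c(j^2+k^2)/m$, so the pseudo-inverse satisfies
$$\operatorname{tr}\mathsf L^+\le Cm\log m. \tag{13}$$

**Lemma 3.** *Let $\zeta_x$ be centered, uncorrelated variables on such a rectangle, with variances at most $\tau^2$.*

*(a) Over all $v$ with $|v|\le\eta$ and $|v(x)-v(x')|\le\kappa$ for adjacent pixels,*
$$E\sup_v\sum_x\zeta_xv(x)\le C\tau\left(\eta\sqrt m+\kappa m\sqrt{\log m}\right).$$

*(b) If the rectangle is a block $B$, the same expectation over $v\in\mathcal H(\alpha,C)$ with $\max_B|v|\le\sqrt{\rho_n}$ is at most $C'\tau m\rho_n$.*

*Proof.* By the Cauchy–Schwarz inequality,
$$\langle\zeta,v\rangle\le\eta\Big|\sum_x\zeta_x\Big|+\langle\zeta,\mathsf L^+\zeta\rangle^{1/2}\langle v,\mathsf Lv\rangle^{1/2}.$$
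Since $\langle v,\mathsf Lv\rangle\le2m\kappa^2$, part (a) follows from (13). With (5), it also gives (b) for $\alpha=1$.

For $\alpha\ne1$, let $j_0$ be the largest integer with $2^{j_0}\le n^{\alpha/(\alpha+1)}$. For $0\le j\le j_0$, tile $B$ from a fixed corner by squares of side $2^j$ pixels, truncated at the border. Let $\Pi_j$ be the orthogonal projection onto the piecewise polynomials of degree $p$ on this tiling. The ranges are nested, $\Pi_0$ is the identity, and
$$E|\Pi_j\zeta|\le C\tau\sqrt m\,2^{-j},\qquad |v-\Pi_jv|\le C\sqrt m\,(2^j/n)^\alpha.$$
Now $\langle\zeta,v\rangle=\langle\Pi_{j_0}\zeta,v\rangle+\sum_{j<j_0}\langle\Pi_j\zeta,v-\Pi_{j+1}v\rangle$. The expected supremum is thus at most
$$C\tau m\Big(2^{-j_0}\sqrt{\rho_n}+n^{-\alpha}\sum_{j<j_0}2^{j(\alpha-1)}\Big)\le C\tau m\rho_n.\qquad∎$$

Fix a block $B$ and a nonrandom $\delta^*\in\mathcal D$. For $\delta\in\mathcal D$, put $D_x=\delta_x-\delta_x^*$ and
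$$Y_x(\delta)=2\varepsilon_xD_x(\xi_x)-2\sigma^2D_x'(\xi_x)-\tfrac12D_x(\xi_x)^2+c_0D_x'(\xi_x)^2.$$
The first two terms together have mean zero by Stein's identity. Moreover, $ED_x(\xi_x)^2\ge c\|D_x\|^2$, while $ED_x'(\xi_x)^2\le C\|D_x\|^2$ by Lemma 1. We can therefore fix $c_0>0$ so small that
$$EY_x(\delta)\le-c\|D_x\|^2. \tag{14}$$

The next proof combines a coarse net with control inside its cells, as in Rakhlin et al. (2017). The negative quadratic term plays the role of the offset in Liang et al. (2015).

**Lemma 4.** *For $A_1$ sufficiently large, there is a constant $\lambda>0$ such that*
$$\Gamma=\sup_{\delta\in\mathcal D}\Big\{\sum_{x\in B}Y_x(\delta)-A_1\ell(\delta)\Big\}\quad\text{satisfies}\quad Ee^{\lambda\Gamma}\le e^{Cm\rho_n}.$$

*Proof.* First fix the partition and its label sets. A candidate is then indexed by $\vartheta=(u_1,\ldots,u_K,s)$, where $s$ is regarded as a constant function. Put $\eta=\sqrt{\rho_n}$.

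*Covering.* The block lies in a square of side $H\le C\sqrt m/n$ inside $\Omega$. After we subtract a Taylor polynomial and rescale this square to $\Omega$, each $u_k$ belongs to $\mathcal H(\alpha,CH^\alpha)$. The sup-norm $\eta$-entropy of that ball is at most $C\{1+(H^\alpha/\eta)^{2/\alpha}\}$ (Kolmogorov and Tikhomirov 1959). Discretizing also the polynomials and $s$, we cover the parameter set by cells of sup-norm diameter at most $\eta$ on $B$. By (5), the logarithm of their number is at most
$$C\left(\log n+mn^{-2}\rho_n^{-1/\alpha}\right)\le Cm\rho_n. \tag{15}$$

*Expectation in one cell.* Fix a cell and a member $\vartheta^0$, with rule $\delta^0$. Put $d_x=\|\delta_x^0-\delta_x^*\|$ and $Z=\sup_{\rm cell}\sum_xY_x$. Lemmas 1 and 2 and (14) show that, within the cell,
$$EY_x(\delta)\le-cd_x^2+C\eta^2,\qquad |Y_x(\delta)-Y_x(\widetilde\delta)|\le w_x|\vartheta(x)-\widetilde\vartheta(x)|,$$
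$$|Y_x(\delta)|\le F_x:=\min\{C(1+|\varepsilon_x|),\ (d_x+\eta)w_x\},$$
where $w_x=Ce^{C|\varepsilon_x|}$. Let $\gamma_x,\gamma_{xk}$ be independent standard normal variables, independent of the errors. Symmetrization, followed by the Sudakov–Fernique inequality conditionally on the errors, gives
$$E\sup\sum_x(Y_x-EY_x)\le CE\sup\sum_x\gamma_xY_x
\le C\sum_{k=1}^{K+1}E\sup\sum_x\gamma_{xk}w_x\{\vartheta_k(x)-\vartheta_k^0(x)\}.$$
By Lemma 3(b), this is at most $Cm\rho_n$. Hence
$$EZ\le-c\sum_xd_x^2+Cm\rho_n. \tag{16}$$

*Deviation in one cell.* Reveal the errors one at a time, and let $U_x$ be the martingale differences of $Z$. Replacing $\varepsilon_x$ by an independent copy changes $Z$ by at most $F_x$ plus the corresponding copy of $F_x$. Thus $|U_x|\le\bar F_x:=F_x+EF_x$. For $0<\lambda\le1$,
$$E(e^{\lambda U_x}\mid\text{past})\le1+\lambda^2E(\bar F_x^2e^{\bar F_x})\le\exp\{C\lambda^2(d_x^2+\eta^2)\}.$$
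Here the first bound in $F_x$ controls the exponential, and the second controls the square. With (16), a small fixed $\lambda$ gives
$$\log Ee^{\lambda Z}\le(-c\lambda+C\lambda^2)\sum_xd_x^2+Cm\rho_n\le Cm\rho_n.$$

*Summation.* There are at most $4^\ell$ binary trees with $\ell$ leaves, and at most $2^{K\ell}$ choices of label sets for each. By (15),
$$Ee^{\lambda\Gamma}\le e^{Cm\rho_n}\sum_{\ell\ge1}\left(2^{K+2}e^{-\lambda A_1}\right)^\ell.$$
The sum is at most one when $A_1$ is large. ∎

### A.3 Proof of Theorem 1

*The variance estimate.* Suppose (9) is used. Each $\widehat\sigma_B^2$ averages independent, uniformly sub-exponential variables. Bernstein's inequality and (5) give
$$\max_B|\widehat\sigma_B^2-E\widehat\sigma_B^2|\le C\sqrt{\rho_n}$$
with probability at least $1-n^{-3}$. The bias of $\widehat\sigma_B^2$ is always nonnegative. On an edge-free block it is at most $Cn^{-2\min(\alpha,1)}\le C\sqrt{\rho_n}$. Since $\widehat\sigma$ is bounded, under either assumption on $\sigma$ we have
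$$P\{(\widehat\sigma^2-\sigma^2)^2>C\rho_n\}\le n^{-3},\qquad E(\widehat\sigma^2-\sigma^2)^2\le C\rho_n. \tag{17}$$

*A deterministic inequality.* Take $\delta^*=\delta^{\mathcal P}$. Expanding the squares in $S$ gives
$$\mathcal L_B(\delta)-\mathcal L_B(\delta^*)=S(\delta)-S(\delta^*)+\sum_x\{2\varepsilon_xD_x(\xi_x)-2\widehat\sigma^2D_x'(\xi_x)\}-A_1\ell(\delta)+A_1|\mathcal P|.$$
Use $2(\sigma^2-\widehat\sigma^2)D_x'\le c_0D_x'^2+(\widehat\sigma^2-\sigma^2)^2/c_0$. Then, for all $\delta\in\mathcal D$,
$$\mathcal L_B(\delta)-\mathcal L_B(\delta^*)\le S(\delta)-S(\delta^*)+\tfrac12V(\delta,\delta^*)+T, \tag{18}$$
where $T=\Gamma+A_1|\mathcal P|+m(\widehat\sigma^2-\sigma^2)^2/c_0$.

If Step 2 supplies $\widehat f$, then (6) and (18) yield
$$\mathcal L_B(\widehat f)\le\mathcal L_B(\delta^*)+T+A_2m\rho_n. \tag{19}$$
If Step 3 supplies it, the derivative of (7) at $\widehat\mu$ toward the point mass at $\delta^*$ is nonnegative. This means that
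$$\int\{S(\delta)-S(\delta^*)+\tfrac12V(\delta,\delta^*)\}\,d\widehat\mu\le\frac12\iint V\,d\widehat\mu\,d\widehat\mu.$$
Also $\mathcal L_B(\widehat f)=\int\mathcal L_B\,d\widehat\mu-\frac12\iint V\,d\widehat\mu\,d\widehat\mu$. Integrating (18) shows that (19) holds in this case too.

*Part (i).* Lemma 4 and Jensen's inequality give $E\Gamma\le Cm\rho_n$. Since $f(x)$ is one of the centers of $\delta_x^*$, we have $E\mathcal L_B(\delta^*)\le\sum_xr_{\mathcal P}(x)$. Take expectations in (19) and use (17). The global bound follows by taking $\mathcal P=\{B\}$ and summing over blocks.

*Part (ii).* Take $\mathcal P=\{B\}$. Lemma 4 and (5) give $P(\Gamma>Cm\rho_n)\le n^{-5}$. By (17) and a union bound, with probability at least $1-2n^{-3}$ we have $T\le A_2m\rho_n$ on every block, provided $A_2$ is large. Then (19) proves the first assertion.

If $z\equiv k$ on $B$, then $\delta^*=g_k$, $\mathcal L_B(\delta^*)=0$ and $\mathcal L_B(\delta)=V(\delta,g_k)$. Inequality (18) becomes
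$$S(g_k)+\tfrac12V(g_k,\delta)\le S(\delta)+T.$$
So $g_k$ is acceptable on the same event, and Step 2 gives $\max_B|\widehat f-f|\le2\max_B|\widetilde f-f|$.

In Step 1, the normalized Gram matrices of the rescaled monomials converge to a positive definite matrix. The least squares weights are therefore $O(q_n^{-2})$. As they reproduce polynomials, $\widetilde f(x)$ has bias $O((q_n/n)^\alpha)$ and standard deviation $O(q_n^{-1})$ on edge-free blocks. With probability at least $1-n^{-3}$, its error on all these blocks is at most $C\{(q_n/n)^\alpha+\sqrt{\log n}/q_n\}$. This proves (10). ∎

### A.4 Proof of Theorem 2

We use the following theorem of Ajtai et al. (1984). For two independent samples of $m$ uniform points in $\Omega$, the expected total length of the shortest matching between them is at least $c\sqrt{m\log m}$.

**Lemma 5.** *Let $z_x$, $x\in G$, be independent uniform signs. There is a function $v\in\mathcal H(\alpha,C)$, determined by these signs, such that*
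$$\sup_\Omega v^2\le C\rho_n,\qquad E\sum_{x\in G}z_xv(x)\ge cn^2\rho_n.$$

*Proof.* Suppose first that $\alpha\ne1$. Put $q=\lceil n^{\alpha/(\alpha+1)}\rceil$ if $\alpha>1$, and $q=1$ if $\alpha<1$. Take $\lfloor n/q\rfloor^2$ disjoint $q\times q$ squares of pixels $Q$, with centers $x_Q$. Let $\psi$ be smooth, supported in $(-1/2,1/2)^2$, and equal to one on $[-1/4,1/4]^2$. With $\psi_Q(x)=\psi\{n(x-x_Q)/q\}$, set
$$v=(q/n)^\alpha\sum_Q\operatorname{sign}\Big\{\sum_xz_x\psi_Q(x)\Big\}\psi_Q.$$
The supports are disjoint, so $v\in\mathcal H(\alpha,C)$ and $v^2\le C(q/n)^{2\alpha}\le C\rho_n$. By Khintchine's inequality, the expected sum is at least $c(n/q)^2q(q/n)^\alpha\ge cn^2\rho_n$.

Now let $\alpha=1$. Let $G_q$ be the $q\times q$ pixel grid in $\Omega$, and take suprema over 1-Lipschitz functions vanishing at the origin. We claim that, for large $q$,
$$W_q:=E\sup_v\sum_{x\in G_q}z_xv(x)\ge cq\sqrt{\log q}. \tag{20}$$
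The matching theorem, Kantorovich duality and symmetrization give
$$E\sup_v\sum_{i\le q^2}\epsilon_iv(X_i)\ge cq\sqrt{\log q},$$
where the $X_i$ are independent uniform points and the $\epsilon_i$ are independent signs. Move each $X_i$ to the upper right corner of its grid cell. This changes the sum by at most $\sqrt2q$, and turns it into $\sum_xN_xv(x)$ for signed counts $N_x$.

Given the points, the $N_x$ are independent and symmetric. Unconditionally, $EN_x^4\le6$. For $t_0>0$, the variables $N_x1\{|N_x|>t_0\}$ are thus centered and uncorrelated, with variances at most $6/t_0^2$. By Lemma 3(a), they contribute at most $Cq\sqrt{\log q}/t_0$ to the expected supremum. By the contraction principle, the variables $N_x1\{|N_x|\le t_0\}$ contribute at most $t_0W_q$. A large fixed $t_0$ proves (20).

Take $q=\lfloor\sqrt n\rfloor$. Choose at least $c(n/q)^2$ grid-aligned squares in $\Omega$ of side $q/n$, at mutual distances at least $q/n$. Each contains a scaled copy of $G_q$. On each square, use the maximizer in (20) for the signs in that copy, with argument and values scaled by $q/n$.

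The resulting function is bounded by $\sqrt2q/n$ and is $2\sqrt2$-Lipschitz on the union of the squares. Extend it to $\Omega$ with the same bounds. Signs outside the copies are independent of $v$ and contribute zero in expectation. The expected sum is therefore at least
$$c(n/q)^2(q/n)\,q\sqrt{\log q}\ge cn\sqrt{\log n}.\qquad∎$$

We now prove the theorem. Rescale so that $\sigma=1$. Put $a=\Delta/2$, $\delta(y)=a\tanh(ay)$ and $R(\theta)=R(\delta,\theta)$. The function $R$ is smooth and even, and $R(a)=r_\Delta$. Differentiating gives $R'(a)=2E[\{\delta(a+\varepsilon)-a\}\{\delta'(a+\varepsilon)-1\}]$. Since $(1-\tanh u)e^u=\operatorname{sech}u$, this becomes
$$R'(a)=2\phi(a)\int\operatorname{sech}u\,(1-a^2\operatorname{sech}^2u)\,e^{-u^2/(2a^2)}\,du. \tag{21}$$

This is positive for $a\le1$. Under the density $\operatorname{sech}(u)/\pi$, the function $\operatorname{sech}^2u$ has mean $1/2$. It is positively correlated with $e^{-u^2/(2a^2)}$, since both decrease in $|u|$. Hence (21) is negative for $a^2>2$. In both cases of the theorem, $R'(a)\ne0$.

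Take $z$ and $v$ from Lemma 5, and let $t$ be a small constant with the sign of $R'(a)$. Put
$$g_1=a+tv,\qquad g_2=-a+tv,\qquad f(x)=az_x+tv(x).$$
For small $|t|$, these surfaces lie in the Hölder ball because $\Delta<2L$. We have thus defined a prior on the class of the theorem. Averaging over both signs and errors, Taylor expansion gives
$$E\sum_x\{\delta(\xi_x)-f(x)\}^2=E\sum_xR\{a+tz_xv(x)\}\ge n^2\{r_\Delta+(c|t|-Ct^2)\rho_n\}. \tag{22}$$

It remains to show that the Bayes estimator improves little on $\delta$. Let $P_t$ be the joint law of $(z,\xi)$. Its Kullback–Leibler divergence from $P_0$ is
$$\mathrm{KL}(P_t,P_0)=\frac{t^2}2E\sum_xv(x)^2\le Ct^2n^2\rho_n.$$
By the chain rule, this bounds the expected divergence between the two posterior laws of $z$. Under $P_0$, the posterior is a product measure with means $\tanh(a\xi_x)$. Divergence from a product measure is at least the sum of the marginal divergences. Pinsker's inequality therefore gives
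$$E\sum_x\{E(z_x\mid\xi)-\tanh(a\xi_x)\}^2\le2\,\mathrm{KL}(P_t,P_0),$$
with all expectations under $P_t$. Since $v^2\le C\rho_n$, it follows that
$$E\sum_x[E\{f(x)\mid\xi\}-\delta(\xi_x)]^2\le Ct^2n^2\rho_n. \tag{23}$$

By orthogonality, the total Bayes risk is the left side of (22) minus the left side of (23). Choosing $|t|$ small and fixed makes it at least $n^2(r_\Delta+c\rho_n)$. The maximal risk of any estimator is at least the Bayes risk. ∎

### A.5 Proof of Corollary 1

Part (a) follows from Theorem 1 and from Theorem 2 with $\Delta=\min(\sigma,L)$.

For (b), again scale to $\sigma=1$. The risk at $a$ of the odd rule $b\tanh(by)$ equals its Bayes risk for equal masses at $\pm a$. It is therefore minimized at $b=a$. Consequently $dr_{2a}/da$ equals (21), which is negative for $a\ge3/2$. Thus $\bar r(g)\le r_\Delta$ on the class, and Theorems 1 and 2 apply.

For (c), keep halving every rectangle that is not edge-free. The final partitions have $r_{\mathcal P}=0$. Rectangles at depth $j$ are disjoint and have sides comparable to $b_n2^{-j/2}$ pixels. Each one that is cut has a convex hull meeting one of the curves. Since the curves have finite length, $O(n2^{j/2}/b_n)$ rectangles are cut at depth $j$. Summing over $2^{j/2}\le Cb_n$ gives $O(n)$ cuts. There are at most $n^2\rho_n$ blocks, so Theorem 1(i) gives the claim. ∎

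### A.6 Proof of Theorem 3

Put $\delta_x^*=\delta_{g(x),\sigma}$ and $\lambda_n=n\sqrt{\log n}$. Lemmas 1 and 2 give $\|\delta_x^*\|_{\mathbb V}\le C$, and $\|\delta_x^*-\delta_{x'}^*\|_{\mathbb V}\le C/n$ for adjacent pixels. Hence $J(\delta^*)\le C$.

Sobolev's inequality applied to $w\psi$ gives
$$|\psi(y)|+|\psi'(y)|\le C(1+|y|)e^{y^2/(8\sigma^2)}\|\psi\|_{\mathbb V}.$$
We may therefore define independent random elements $\zeta_x\in\mathbb V$ by
$$\langle\zeta_x,\psi\rangle_{\mathbb V}=2\varepsilon_x\psi(\xi_x)-2\sigma^2\psi'(\xi_x).$$
They satisfy $E\|\zeta_x\|_{\mathbb V}^2\le C$, and $E\zeta_x=0$ by Stein's identity.

Let $\Xi(\delta)=\sum_x\langle\zeta_x,\delta_x\rangle_{\mathbb V}$. Up to a term free of $\delta$, criterion (8) equals $\mathcal L_G(\delta)-\Xi(\delta)+\lambda_nJ(\delta)$. Therefore
$$\mathcal L_G(\widehat\delta)\le\mathcal L_G(\delta^*)-\Xi(\delta^*)+\lambda_nJ(\delta^*)+\sup_\delta\{\Xi(\delta)-\lambda_nJ(\delta)\}.$$
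With $\Lambda=\mathsf L+n^{-2}\mathrm{Id}$, where $\mathsf L$ is the Laplacian of $G$, the supremum equals
$$\frac1{4\lambda_n}\sum_{x,x'}(\Lambda^{-1})_{xx'}\langle\zeta_x,\zeta_{x'}\rangle_{\mathbb V}.$$
By independence and (13), its expectation is at most $C\operatorname{tr}(\Lambda^{-1})/\lambda_n\le Cn\sqrt{\log n}$. Finally, $E\,\Xi(\delta^*)=0$ and $E\mathcal L_G(\delta^*)\le n^2\bar r(g)$. Dividing by $n^2$ completes the proof. ∎
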